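# Entropy Rate Maximization of Turn-Based Stochastic Games under Linear Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to make a controlled system as unpredictable as possible while it completes a linear temporal logic (LTL) task with probability one. For Markov decision processes (MDPs), Chen, Li and Yin showed that a stationary policy on the product with a Rabin automaton maximizes the entropy rate. We extend their theorem to finite turn-based stochastic games, in which an adversary controls some states and also picks each transition distribution from a compact set with fixed support. The best worst-case entropy rate over all history-dependent policies is attained exactly by a policy on the product with $\min\{k,e+1\}$ randomly updated memory states. Here $k$ is the number of Rabin pairs, and $e$ counts the adversary's actions beyond one per state. This bound is tight. For known rational probabilities, the optimum is the logarithm of an algebraic number and its threshold problem is in PSPACE. If, in addition, the task is given by a parity automaton, $\varepsilon$-optimal synthesis reduces to approximating discounted concurrent games, in time polynomial in the input size and $\log(1/\varepsilon)$. A recent preprint solves the latter problem in polynomial time.

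**Index Terms.** Stochastic Games, Entropy Rate, Linear Temporal Logic, Robust Control.

## I. Introduction

### A. Motivations

A patrolling robot whose route can be predicted is easy to avoid or to attack. Its controller should therefore complete the mission along a path that is as random as possible. Over an infinite horizon, the mission can be written in LTL and the randomness measured by the entropy rate.

Chen, Li and Yin [1] solved this problem for MDPs. They proved that a stationary policy on the product MDP is optimal, and they gave a polynomial-time synthesis procedure based on convex programming.

In an MDP, the adversary only watches. A real adversary may also close a door, issue a request or disturb the robot's motion, in order to defeat the task or to force predictable behavior. The transition probabilities may also be known only within intervals. We ask whether an optimal policy still exists in this setting, how much memory it needs, and how to compute it.

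### B. Our Results

We consider finite turn-based stochastic games whose transition distributions range over compact sets with fixed supports.

1. **Exact optimality with tight memory (Theorem 1).** An optimal policy exists and needs at most $\min\{k,e+1\}$ memory states on the product. The case $e=0$ contains the stationarity theorem of [1] and extends it to uncertain probabilities. With one memory state fewer, the guaranteed rate can drop by an arbitrarily large factor. Without fixed supports, there may be no optimal finite-memory policy.
2. **Exact synthesis (Theorem 2).** For known rational probabilities, the value and an optimal policy are exactly computable. Comparing the value with a rational number is in PSPACE.
3. **Efficient synthesis (Theorem 3).** For known rational probabilities and parity acceptance, $\varepsilon$-optimal synthesis takes polynomial time given a solver that approximates discounted concurrent games. With the solver of the preprint [22], the whole procedure is polynomial. Nothing else in this paper depends on [22].

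The main difficulty is that the controller must switch between maximizing entropy and protecting the task. Each switch can cost entropy, and at the exact optimum there is none to spare. Our policy starts protecting the task only after moves that produce a strict surplus. A maximum principle shows that, if such moves stop occurring, the task is satisfied anyway.

### C. Related Works

Total entropy of MDPs is maximized in [2], and under LTL constraints in [3]. Chen and Han [4] approximate the maximum entropy rate of an MDP without a task. Their decidability results for its threshold problem are conditional, whereas Theorem 2 is unconditional.

Games with finite-horizon or discounted entropy objectives appear in [5]–[7]. The entropy games of [8], [9] have a long-run objective and positional optimal strategies, but no temporal task. Uncertain MDPs with temporal tasks and no entropy objective are treated in [10], [11].

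The closest techniques come from mean-payoff parity games [12], [13], where exact optimality can require infinite memory; see [21] for a recent algorithm. Dantam and Mayr [14] show that, for *strictly positive* mean payoff with parity, randomized strategies need as many memory states as there are even priorities, and that this many suffice. Our memory bounds are modeled on theirs. A strict inequality leaves room to pay for switches, which our problem does not.

We use attractor recursion as in [13], [15] and value classes as in [16]. Lemma 2 is a Collatz–Wielandt statement in the spirit of [17]. The efficient algorithm borrows the signed-power encoding of priorities [18], the idea of a resettable priority register [19], and the folding construction of [20].

### D. Organization

Sections II and III give the model and the main theorem. Section IV treats the game without its task. Section V classifies subgames as winning or losing, and Section VI solves the general case. Section VII gives two case studies showing sharpness, and Section VIII concludes. Two longer proofs are in the Appendix.

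## II. Preliminary

### A. Stochastic Games

A *game* $\mathcal M$ has a set $S$ of $n$ states, divided into controller states $S_C$ and environment states $S_E$. Each state $s$ has a finite nonempty action set $A(s)$. Each $a\in A(s)$ has a nonempty compact set $U(s,a)$ of distributions on $S$, **all with the same support** $\mathrm{succ}(s,a)$. By compactness, all positive probabilities are at least some $\eta\in(0,1]$.

The probabilities are *known* if each $U(s,a)$ is a singleton. An MDP is a game with known probabilities and $S_E=\emptyset$.

At state $s$, the environment picks a tuple $P=(P_a)\in U(s):=\prod_aU(s,a)$. The owner of $s$ picks an action $a$, and the next state is drawn from $P_a$. The controller does not see $P$. Controller *policies* and environment *strategies* may randomize and may depend on all past states and actions.

A policy with $K$ *memory states* plays a mixed action $\sigma(s,m)$ determined by the state and a memory value $m$ from a set of size $K$. After each step it draws a new memory value from a distribution that depends on $(m,s,a,s')$. It is *stationary* if $K=1$.

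We write $X_t$ for the state at time $t$ and $H$ for Shannon entropy. Logarithms are binary. For a mixed action $\mu$, let $\mu P=\sum_a\mu(a)P_a$. The expectation of a function $h$ under a distribution $p$ is $p\cdot h$.

### B. Linear Temporal Logic and Product Games

Every LTL formula is recognized by a deterministic Rabin automaton [23]. The product of a game with this automaton is again a game. Entropies are unchanged, because the automaton state is a function of the state sequence. As in [1], we work on the product throughout.

Thus $\mathcal M$ carries pairs $(B_1,G_1),\dots,(B_k,G_k)$ of subsets of $S$. A set is *accepting* if, for some $i$, it meets $G_i$ and avoids $B_i$. A path is accepted if the states it visits infinitely often form an accepting set.

A *parity* condition assigns priorities $\chi:S\to\{1,\dots,d\}$, where we may take $d\le 2n$. It accepts a set whose largest priority is even. This is a special Rabin condition, and it also suffices for all of LTL [24].

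### C. Arenas, Attractors and Levels

For $R\subseteq S$, let $A_R(s)=\{a\in A(s):\mathrm{succ}(s,a)\subseteq R\}$, and let $\mathrm{succ}_R(s)$ be the set of all successors of these actions. A nonempty $R$ is an *arena* if $A_R(s)\ne\emptyset$ for all $s\in R$. Put

$$k(R)=|\{i:G_i\cap R\neq\emptyset\}|,\qquad e(R)=\sum_{s\in R\cap S_E}(|A_R(s)|-1),\qquad e=e(S).$$

An arena $Y\subseteq R$ is a *controller trap* in $R$ if $A_Y(s)=A_R(s)$ at its controller states. *Environment traps* are defined symmetrically. A trap inside a trap of the same kind is a trap in $R$.

The *attractor* of a set $Z$ for a player in $R$ is built from $Z\cap R$ by adding states one at a time. A state of that player is added if some action in $A_R(s)$ has a successor already present. A state of the opponent is added if all actions in $A_R(s)$ do. We write $\mathrm{Attr}_C(Z)$ and $\mathrm{Attr}_E(Z)$. The complement of a player's attractor is empty or a trap for that player.

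Suppose $R$ is partitioned into *levels* numbered $0,1,\dots$. An action in $A_R(s)$ is

- *internal* if all its successors are in the level of $s$;
- *rising* if some successor is in a higher level;
- *falling* otherwise.

Let $\rho(s)=(2/\eta)^{\mathrm{level}(s)}$. For every $P_a\in U(s,a)$,

$$P_a\cdot\rho=\rho(s)\ \text{ if $a$ is internal},\qquad P_a\cdot\rho\ge2\rho(s)\ge\rho(s)+1\ \text{ if $a$ is rising}.\tag{1}$$

We also use the conditional Borel–Cantelli lemma: almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum.

## III. Problem Formulation

A policy is *admissible* from $s$ if, against every environment strategy, the path from $s$ is accepted with probability one.

**Problem 1 (Worst-Case Entropy Rate Maximization).** Find an admissible policy that attains

$$V(s)=\sup_{\sigma\text{ admissible}}\ \inf_\tau\ \liminf_{t\to\infty}\frac1tH^{\sigma,\tau}_s(X_0,\dots,X_t).$$

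Acceptance ignores finite prefixes. Hence an admissible policy never risks entering a state that has no admissible policy. We delete such states and the controller actions that can lead to them. This does not increase $k$ or $e$. From now on, every state has an admissible policy.

**Theorem 1.** *Every game as in Section II has a policy $\sigma^\star$ with at most $\min\{k,e+1\}$ memory states that is admissible from every state and satisfies, for some constant $c$,*

$$H^{\sigma^\star,\tau}_s(X_0,\dots,X_t)\ \ge\ tV(s)-c\qquad\text{for all }s,\ t\text{ and }\tau.\tag{2}$$

*In particular, $\sigma^\star$ solves Problem 1. The value is unchanged if $\liminf$ is replaced by $\limsup$. For all $k\ge1$ and $e\ge0$, there is a game with known probabilities in which no policy with fewer memory states is optimal.*

The proof also shows that the guarantees of $\sigma^\star$ hold when the environment can read the memory.

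## IV. Solution without the Task

For an arena $R$, a function $h:R\to\mathbb R$ and a mixed action $\mu$ on $A_R(s)$, define

$$Q_h(s,\mu)=\min_{P\in U(s)}\big[H(\mu P)+\mu P\cdot h\big],\qquad
T_Rh(s)=\begin{cases}\max_\mu Q_h(s,\mu),&s\in S_C,\\ \min_{a\in A_R(s)}Q_h(s,a),&s\in S_E.\end{cases}$$

The extrema are attained by compactness. The operator $T_R$ is monotone and commutes with adding constants.

The first lemma is a one-step version of the infinite-slope argument in [1, Lemma 1].

**Lemma 1.** *If $\mu$ attains $T_Rh(s)$ at a controller state, then $\mu P$ has support $\mathrm{succ}_R(s)$ for every $P\in U(s)$.*

*Proof.* The support of $\mu P$ does not depend on $P$. Suppose it misses a successor $s'$ of some $a\in A_R(s)$. Let $\mu'=(1-\xi)\mu+\xi a$. Concavity of $-x\log x$ on the coordinates other than $s'$ gives

$$H(\mu'P)\ge(1-\xi)H(\mu P)+\xi\eta\log(1/\xi)\qquad\text{for every }P.$$

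So $Q_h(s,\mu')\ge Q_h(s,\mu)+\xi\eta\log(1/\xi)-O(\xi)$. For small $\xi>0$, this contradicts maximality. ∎

**Lemma 2.** *For every arena $R$ there are a number $g_R$, a function $h$ on $R$, a controller trap $D$ in $R$ and a function $b$ on $D$ such that*

$$T_Rh\ge g_R+h,\qquad T_Db=g_R+b.$$

*Proof.* See the Appendix. ∎

Informally, the controller can secure the rate $g_R$ everywhere in $R$, and it can secure no more in $D$.

## V. Classification of Arenas

### A. Winning Arenas

Consider a finite-memory policy $\sigma$ on an arena $R$, with both players limited to $A_R$. Its *configurations* are the pairs $(s,m)$ that can occur from some initial state in $R$. A *move* at $(s,m)$ is $\sigma(s,m)$ if $s\in S_C$, and any action in $A_R(s)$ if $s\in S_E$.

An *end component* is a nonempty set of configurations, with a nonempty set of moves at each, that is closed and strongly connected under these moves. By conditional Borel–Cantelli, the configurations and moves occurring infinitely often almost surely form an end component.

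**Definition 1 (Good Policies).** For $g:R\to\mathbb R$, the policy is *$g$-good* if the state set of every end component is accepting, and some function $\phi$ on configurations satisfies

$$H(\mu P)+\mathbb E\,\phi(s',m')\ \ge\ g(s)+\phi(s,m)\tag{3}$$

for every configuration $(s,m)$, move $\mu$ and $P\in U(s)$. Here $(s',m')$ is the next configuration.

**Definition 2 (Proper Partitions).** A partition of $R$ into levels is *proper* if each level is designated as a single *transient* state or as an *arena level*, which must be an arena, and:

- each transient controller state has a selected rising action;
- each transient environment state has only rising actions;
- no environment state of an arena level has a falling action.

**Lemma 3.** *Let $R$ have a proper partition, and let $g:R\to\mathbb R$ be constant on each arena level. Suppose each arena level has a $g$-good policy with at most $K$ memory states. Follow these policies in their levels, play the selected actions at transient states, and reinitialize the memory after every rising move. The resulting policy is $g$-good on $R$ and has at most $K$ memory states.*

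*Proof.* The state identifies its level, so the levels can share their memory values. Every move is internal or rising.

In an end component, the configurations of highest level have no rising move. They therefore form a closed set, which must be the whole component. So this is an end component of one of the given policies.

For (3), combine the given functions $\phi$, using $0$ at transient states, and add $\Lambda\rho$. By (1), internal moves are unaffected, and rising moves satisfy (3) when $\Lambda$ is large. ∎

**Definition 3 (Winning Arenas).** For a number $g$, an arena $R$ is *$g$-winning* if one of the following holds. The definition is by induction on $|R|$.

- **(W1)** $R$ contains a $g$-winning environment trap $Z\ne R$, and $Y=R\setminus\mathrm{Attr}_C(Z)$ is empty or $g$-winning.
- **(W2)** Some $h$ satisfies $T_Rh\ge g+h$, and $R$ meets $G_i$ and avoids $B_i$ for some $i$. Moreover, $Y=R\setminus\mathrm{Attr}_C(G_i)$ is empty, or $Y$ is $g$-winning and $e(Y)<e(R)$.

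The next proposition is the central step.

**Proposition 1.** *A $g$-winning arena $R$ has a $g$-good policy with at most $\min\{k(R),e(R)+1\}$ memory states.*

*Proof.* We use induction on $|R|$. For (W1), take $Z$ as the top level. Below it put the other attractor states, with earlier states higher, and put $Y$ at the bottom. This partition is proper. Lemma 3 applies, and both $k(\cdot)$ and $e(\cdot)$ are monotone.

For (W2), let $\sigma_Y$ and $\phi_Y$ be given by induction. If $Y$ is empty, omit everything that involves them.

*The policy.* At each controller state choose a maximizer $\mu_s$ for $T_Rh(s)$. Each $\mu_s$ and each environment action in $A_R(s)$ has $Q_h$-value at least $g+h(s)$. Call it *slack* if the inequality is strict.

Use the memory values of $\sigma_Y$ and one new value, *free*, which is the initial one.

- In the free mode, play $\mu_s$. After a slack move that lands in $Y$, start $\sigma_Y$ with probability $\xi>0$. Otherwise remain free.
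- Once $\sigma_Y$ is started, follow it until the environment plays an action outside $A_Y$. Then return to the free mode.

If $Y$ is empty, this uses one memory state. Otherwise $k(Y)<k(R)$ and $e(Y)<e(R)$. The memory bound holds in both cases.

*Inequality (3).* Put $\phi(s,\text{free})=h(s)$, and put $\phi(s,m)=\phi_Y(s,m)-\Lambda$ for the other memory values. Choose $\Lambda$ so large that moves returning to the free mode satisfy (3). Then choose $\xi$ so small that the expected loss from starting $\sigma_Y$ is below each of the finitely many positive slacks. All other moves satisfy (3) already.

*Acceptance.* Let $\mathcal E$ be an end component with state set $E$. Outside $Y$ the mode is free. By Lemma 1, every move at an attractor state outside $G_i$ has a successor that was added earlier. So if $E\not\subseteq Y$, then $E$ meets $G_i$ and is accepting.

Now let $E\subseteq Y$. Then $\mathcal E$ contains no return to the free mode. By strong connectivity, it is either an end component of $\sigma_Y$, in which case we are done, or entirely free. In the second case it has no slack move, since such a move could start $\sigma_Y$. By Lemma 1, $\mathrm{succ}_R(s)\subseteq E$ at its controller states.

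We show that $E$ is also the state set of an end component of $\sigma_Y$. On the configurations of $\sigma_Y$ with state in $E$, let $\Delta(s,m)=\phi_Y(s,m)-h(s)$, and let $\Delta^*$ be its maximum. Take a maximizing configuration $(s,m)$. Let $\nu=\sigma_Y(s,m)$ if $s\in S_C$, and let $\nu$ be any action of $\mathcal E$ at $s$ otherwise. All successors of $\nu$ lie in $E$.

Apply (3) for $\sigma_Y$ with a tuple $P$ attaining $Q_h(s,\nu)$. Since $\mathcal E$ has no slack move, $Q_h(s,\nu)\le g+h(s)$. Therefore

$$g+h(s)+\Delta^*\ \le\ Q_h(s,\nu)+\mathbb E\,\Delta(s',m')\ \le\ g+h(s)+\Delta^*.$$

Equality has two consequences. First, every successor configuration also maximizes $\Delta$. Second, at a controller state $\nu$ attains $T_Rh(s)$, so by Lemma 1 it reaches all of $\mathrm{succ}_R(s)$.

The maximizing configurations are thus closed under these moves. A bottom strongly connected component among them is an end component of $\sigma_Y$. Its state set is closed under all edges of $\mathcal E$, so it equals $E$. Hence $E$ is accepting. ∎

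### B. Losing Arenas

For upper bounds, we let the controller announce its mixed action.

An *announcement rule* $\alpha$ maps each finite state sequence ending in $S_C$ to a mixed action. A *reply rule* $\kappa$ makes the environment's choices as a deterministic function of the state sequence and the current announcement, if any. Together they determine the conditional law $p_t$ of $X_{t+1}$ given $X_0,\dots,X_t$. Define

$$f=\begin{cases}\limsup_t\frac1t\sum_{j<t}H(p_j),&\text{if the path is accepted},\\-1,&\text{otherwise},\end{cases}\qquad W(s)=\inf_\kappa\sup_\alpha\mathbb E^{\alpha,\kappa}_sf.$$

The payoff $f$ ignores finite prefixes. For each $(s,a)$, fix a *default* distribution in $U(s,a)$ that minimizes the expectation of $W$. Call $a$ *conserving* if this minimum is at least $W(s)$.

**Lemma 4.** *Every policy $\sigma$ admissible from $s$ satisfies*

$$\inf_\tau\limsup_t\tfrac1tH_s^{\sigma,\tau}(X_0,\dots,X_t)\le W(s).$$

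*In particular, $0\le V\le W$. All environment actions are conserving, and each controller state has a conserving action.*

*Proof.* Given $\sigma$ and $\kappa$, define $\alpha$ and $\tau$ by induction on time. Let $\alpha(w)$ be the conditional law of the controller's action given the state sequence $w$, chosen arbitrarily if $w$ has probability zero. It depends only on earlier choices of $\tau$. Let $\tau$ answer as $\kappa$ does to $w$ and $\alpha(w)$.

The pairs $(\sigma,\tau)$ and $(\alpha,\kappa)$ give the same law on state sequences. Almost every path is accepted, and $H(X_0,\dots,X_t)=\sum_{j<t}\mathbb EH(p_j)$. The reverse Fatou lemma gives the first assertion.

For the last assertion, let the environment use default distributions for one step and then a nearly optimal reply rule. This bounds $W(s)$ by the largest default expectation of $W$ if $s\in S_C$, and by the smallest if $s\in S_E$. ∎

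**Definition 4 (Losing Arenas).** Let $g\ge0$. An arena $R$ is *$g$-losing* if there are $g'<g$ and a reply rule such that:

- in $R$, the rule chooses environment actions from $A_R$, and uses default distributions for actions outside $A_R$;
- from every state of $R$ and against every $\alpha$, almost every path that stays in $R$ has $f\le g'$.

Announcements may put some mass $\zeta_t$ outside $A_R(X_t)$; put $\zeta_t=0$ at environment states. The probability of leaving $R$ at that step is at least $\eta\zeta_t$. Hence

$$\textstyle\sum_t\zeta_t<\infty\quad\text{on almost every path that stays in }R.\tag{4}$$

**Lemma 5.** *Let $g\ge 0$.*

*(a) An arena $D$ with $T_Db\le g'+b$ for some $b$ and some $g'<g$ is $g$-losing.*

*(b) Suppose every environment trap in $R$ other than $R$ is $g$-losing. Then $R$ is $g$-losing if it contains a $g$-losing controller trap, or if it is not an accepting set.*

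*Proof.* (a) Extend $b$ by zero. At environment states, use minimizers for $T_Db$. At controller states, condition the announcement on $A_D(s)$, when it has mass there, and use the minimizing distributions for those actions. Use defaults otherwise.

By (4) and uniform continuity, almost every path in $D$ satisfies

$$H(p_t)+p_t\cdot b-b(X_t)\le g'+o(1).$$

The bounded martingale differences $b(X_{t+1})-p_t\cdot b$ have averages tending to zero almost surely. Summing gives $f\le\max\{g',-1\}<g$.

(b) For nonempty $Z\subseteq R$, the set $Y=R\setminus\mathrm{Attr}_E(Z)$ is empty or $g$-losing. To *chase* $Z$, play attracting actions and default distributions in the attractor, and restart the rule for $Y$ at each entry into $Y$.

By (4), on paths staying in $R$, each late visit to an attractor state outside $Z$ is followed by an earlier attractor state with probability at least $\eta/2$. So almost every path that stays in $R\setminus Z$ eventually stays in $Y$, and obeys the bound for $Y$. Restarts cause no difficulty, because there are only countably many finite histories.

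If $D$ is a $g$-losing controller trap, chase $D$, follow its rule while in $D$, and repeat if the path leaves $D$. A step leaves $D$ with probability at most $\zeta_t$. By (4), this happens finitely often on almost every path in $R$. So the bound for $D$ or the bound for $Y$ applies.

If $R$ is not accepting, then it meets $B_i$ whenever it meets $G_i$. Chase these sets $B_i\cap R$ in cyclic order, taking one further step after each success. If some chase lasts forever, its bound applies. Otherwise, or if there are no such indices, a path staying in $R$ is rejected and $f=-1$.

In both cases, let $g'$ be the largest of the finitely many bounds used. ∎

### C. The Dichotomy

**Proposition 2.** *For every arena $R$ and every $g\ge0$:*

*(a) $R$ is $g$-losing or contains a $g$-winning environment trap.*

*(b) $R$ is $g$-winning or contains a $g$-losing controller trap.*

*Proof.* We prove both parts by induction on $|R|$.

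(a) Suppose $R$ has no $g$-winning environment trap. In particular, $R$ is not $g$-winning. By induction, all its other environment traps are $g$-losing. By Lemma 5(b), we may assume that $R$ meets $G_i$ and avoids $B_i$ for some $i$, and it suffices to find a $g$-losing controller trap.

If $g_R<g$, Lemmas 2 and 5(a) give one. Otherwise some $h$ satisfies $T_Rh\ge g+h$. Since (W2) fails, $Y=R\setminus\mathrm{Attr}_C(G_i)$ is nonempty.

The arena $Y$ is not $g$-winning. If it were, then $e(Y)<e(R)$ would give (W2), while $e(Y)=e(R)$ would make $Y$ a $g$-winning environment trap. By (b) for $Y$, it contains a $g$-losing controller trap, which is also a controller trap in $R$.

(b) If $R$ is $g$-losing, we are done. Otherwise (a) gives a $g$-winning environment trap $Z$, and we may assume $Z\ne R$. If $R\setminus\mathrm{Attr}_C(Z)$ is empty or $g$-winning, then (W1) applies. If not, induction gives a $g$-losing controller trap in it, and hence in $R$. ∎

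## VI. Solution for General Case

### A. General Ideas

In [1], the levels come from reachability between maximal end components. With an adversary, we order the states by value, and then find a winning arena inside each value class.

**Definition 5 (Certificates).** A *certificate* for $v:S\to\mathbb R$ is a proper partition of $S$ such that:

- on each arena level, $v$ equals a constant $g$ and the level is $g$-winning;
- $P_a\cdot v\ge v(s)$ for every selected action or environment action $a$ at $s$, and every $P_a\in U(s,a)$.

**Proposition 3.** *If $v$ has a certificate, then some policy with at most $\min\{k,e+1\}$ memory states is admissible from every state and satisfies (2) with $v$ in place of $V$.*

*Proof.* Proposition 1 and Lemma 3 give a $v$-good policy of this size. Its end components are accepting, so it is admissible. Internal moves preserve $v$, and the other moves do not decrease its expectation. Hence $\mathbb Ev(X_j)\ge v(s)$ for all $j$.

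Conditioning also on the memory and on the environment's current choices cannot increase entropy. Writing $m_j$ for the memory at time $j$, we get from (3) that

$$H(X_{j+1}\mid X_0,\dots,X_j)\ge v(s)+\mathbb E\phi(X_j,m_j)-\mathbb E\phi(X_{j+1},m_{j+1}).$$

Sum over $j<t$ and take $c=\max\phi-\min\phi$. ∎

### B. Correctness Proof

**Proposition 4.** *The function $W$ has a certificate.*

*Proof.* For each value $g$ of $W$, start from $Z=W^{-1}(g)$ and remove states one at a time. Remove a controller state if it has a conserving action with a successor outside the current $Z$, and select that action. Remove an environment state if all its actions have a successor outside the current $Z$.

By Lemma 4, the final $Z$ is empty or an arena. At its controller states, $A_Z(s)$ is exactly the set of conserving actions.

Place larger values higher. Within a value class, place earlier removed states higher, as transient levels, and place $Z$ lowest. A conserving action that can leave its value class has a successor of larger value. So this partition is proper, and the second condition of Definition 5 holds.

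It remains to show that a nonempty $Z$ is $g$-winning. Otherwise Proposition 2 gives a $g$-losing controller trap $D$ in $Z$, with a bound $g'<g$. At controller states of $D$, the actions outside $A_D$ are not conserving. So their default expectations of $W$ are at most $g-2\delta$ for some $\delta>0$.

Start in $D$ and follow its reply rule until the path leaves $D$. Then switch to a rule that is $\delta$-optimal from the new state. Since $W=g$ on $D$, every history $w$ inside $D$ satisfies

$$\mathbb E\big[(W(X_{t+1})-g)\mathbf 1_{X_{t+1}\notin D}\mid w\big]\le-2\delta\zeta_t\le-2\delta\Pr(X_{t+1}\notin D\mid w),$$

where $\zeta_t$ is the announced mass outside $A_D$. Thus, against every $\alpha$,

$$\mathbb Ef\le g'\Pr(\text{stay in }D)+(g-\delta)\Pr(\text{leave }D)\le\max\{g',g-\delta\}<g.$$

This contradicts $W=g$ on $D$. ∎

*Proof of Theorem 1.* Propositions 3 and 4 give an admissible policy of the stated size that satisfies (2) with $W$ in place of $V$. By Lemma 4, $V=W$, whether $V$ is defined with $\liminf$ or $\limsup$. Tightness is proved in Section VII-A. ∎

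### C. Exact Synthesis

**Theorem 2.** *Suppose the probabilities are known and rational. Then each $2^{V(s)}$ is algebraic. These numbers can be computed, as can a policy as in Theorem 1 with algebraic probabilities. For rational $\theta$, deciding $V(s)\ge\theta$ is in PSPACE.*

*Proof.* By Propositions 3 and 4, $V(s)\ge\theta$ exactly when some $v$ with $v(s)\ge\theta$ has a certificate.

The discrete part of a certificate consists of the partition and the derivations by (W1) and (W2). It has polynomial size, since each rule refers to disjoint proper subsets. The deletion step of Section III can be replaced by guessing an environment trap that contains $s$.

We express the real conditions in the positive variables $x=2^h$ and $2^v$. For a controller state $s$ of an arena $R$, put $p=\mu P$ and

$$F_a=\prod_{s'\in\mathrm{succ}(s,a)}\big(x(s')/p(s')\big)^{P_a(s')}.$$

The concave function $H(\mu P)+\mu P\cdot h$ equals $\sum_a\mu(a)\log F_a$. Its derivative in $\mu(a)$ is $\log F_a-1/\ln2$. By Lemma 1 and the usual first-order conditions, $\mu$ is a maximizer exactly when $p>0$ on $\mathrm{succ}_R(s)$ and every action used by $\mu$ maximizes $F_a$ over $A_R(s)$. In that case $2^{T_Rh(s)}=\max_aF_a$. At an environment state, $2^{Q_h(s,a)}$ is the same product with $p=P_a$.

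Apart from the linear conditions on $\mu$ and $p$, all conditions now compare products of rational powers. Clearing the denominators of the exponents and squaring repeatedly turns them into an existential formula over the reals of polynomial size. Such formulas are decidable in PSPACE [25], and the discrete parts can be enumerated in polynomial space.

With $2^\theta$ as a free variable, the disjunction of these formulas defines the interval $(0,2^{V(s)}]$ over $\mathbb Q$. By quantifier elimination, its endpoint is algebraic and computable. Quantifier elimination also yields a certificate for $V$ with algebraic $x$ and algebraic maximizers. Slackness is then a comparison of algebraic numbers. The constants $\Lambda$ and $\xi$ only have to be large and small enough, so rational choices follow from numerical bounds. ∎

### D. Synthesis Algorithm for Parity Acceptance

In a *concurrent game*, the two players choose simultaneously, and their joint choice determines a reward and a transition distribution [26]. A *solver* takes such a zero-sum game with rational data, a rational discount factor and an integer $j$ in unary. It returns the normalized discounted values within $2^{-j}$.

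**Theorem 3.** *Suppose the probabilities are known and rational, and the acceptance condition is a parity condition with priorities at most $d$. For rational $\varepsilon\in(0,1)$, one can compute $V$ within $\varepsilon$, and an admissible policy with $d+1$ memory states whose worst-case entropy rate is at least $V-\varepsilon$. This takes time polynomial in the size of $\mathcal M$ and $\log(1/\varepsilon)$, apart from calls to a solver.*

The preprint [22] computes the limit-average values of a rational concurrent game within $2^{-j}$, in time polynomial in its size and $j$. This gives a polynomial-time solver. Indeed, discount factor $\beta$ is simulated by moving, with probability $1-\beta$, to an absorbing state that repeats the current reward. We use [22] as a black box.

Let $\eta$ be the least positive probability and let $\delta=\varepsilon/11$. A *grid action* is a mixed action whose probabilities are multiples of $1/q$. To *round $\mu$ along* a function $u$, round its probabilities down and give the remainder to an action in its support with the largest $P_a\cdot u$. This does not enlarge the support or decrease $\mu P\cdot u$.

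Choose an integer $q\ge\max_s|A(s)|$ so that rounding changes $2H(\mu P)$ by at most $\delta$. Polynomially many bits suffice, because $-x\log x$ is Hölder continuous. Put

$$n'=2n(d+1),\qquad\Theta=n'(q/\eta)^{n'},\qquad N=\lceil4n\Theta\rceil,\qquad1-\beta=\frac{\delta}{4N^d\Theta}.$$

The *register game* $\mathcal G$ has no task and at most $n'$ states.

- At a *play state* $(s,j)$, with $0\le j\le d$, the owner of $s$ moves. The controller chooses a grid action $\mu$, or the environment chooses a pure action $\mu$. The reward is $2H(\mu P)$. If $s'$ is drawn, the game moves to $[s',\max\{j,\chi(s')\}]$.
- At a *register state* $[s,j]$, with $1\le j\le d$, the environment either moves to $(s,j)$ with reward $0$, or *resets* to $(s,0)$ with reward $(-N)^j$.

The grid actions are never listed explicitly.

**Algorithm 1.**

1. Delete the states that have no admissible policy, and the actions that can lead to them.
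2. Build the concurrent game of Claim 3 in the Appendix, which approximates $\mathcal G$ with discount factor $\beta$.
3. Call the solver to obtain a vector $y$ within $(1-\beta)\delta$ of its values.
4. At each controller play state, solve the linear program of Claim 3 at $y$, and round its solution along $y$. Call the resulting policy $\pi$.
5. Return the estimates $y(s,0)$ and the following policy. Maintain the register $j$, starting from $0$, and play $\pi(s,j)$. After each step, reset the register with probability $\delta/N^d$.

The Appendix proves Theorem 3 by analyzing this algorithm. The restriction to parity conditions matters: for general Rabin conditions, even deciding whether an admissible policy exists is NP-hard [27].

## VII. Case Studies

### A. Case Study 1: The Memory Bound Is Tight

**System Model.** Fix integers $k,\ell\ge2$. At a state $u$, the environment sends a robot into one of $k$ corridors. Corridor $j$ is a deterministic path of $\ell^j$ states that leads to a controller state $z$.

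At $z$, the robot chooses one of $k$ rooms. Room $i$ has $\ell^i$ layers of two states, and each layer is entered uniformly at random. The last layer leads back to $u$. Thus $e=k-1$.

**Task.** The set $G_j$ is corridor $j$, and $B_j$ is the union of the rooms $i>j$.

**Proposition 5.** *In this game $V(u)\ge1/3$. Every admissible policy with fewer than $k$ memory states has worst-case entropy rate at most $(1+\log k)/\ell$.*

*Proof.* Answer corridor $j$ with room $j$. The largest index used infinitely often gives an accepting pair. Such a round has $2\ell^j+2$ steps, of which $\ell^j$ are fair coin tosses. So the rate is at least $1/3$.

Now take an admissible policy with fewer than $k$ memory states. Let $i(m)$ be the largest room chosen with positive probability at $(z,m)$. Some $j$ differs from every $i(m)$. Let the environment always choose corridor $j$.

In each reachable recurrent class of the resulting finite chain, only pair $j$ can accept. So each memory value occurring there at $z$ has $i(m)\le j$, and hence $i(m)<j$.

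Bound the entropy of each step by the logarithm of the number of possible successors. In a recurrent class, a round lasts at least $\ell^j$ steps and contributes at most $\ell^{j-1}+\log k$. This gives the claimed rate. ∎

For general $k$ and $e$, use $\min\{k,e+1\}$ corridors, and pad with empty pairs or duplicate environment actions. When this minimum is $1$, there is nothing to prove. This completes the proof of Theorem 1.

### B. Case Study 2: Fixed Supports Are Needed

**System Model.** A controller state $s$ has successors $1,2,3$. A round trip through $1$ or $2$ takes two steps, and one through $3$ takes eight. Action $a'$ leads to $3$. Under action $a$, the environment secretly picks the uniform distribution $P$ on $\{1,2,3\}$ or the uniform distribution $P'$ on $\{1,2\}$.

**Task.** Visit $3$ infinitely often.

**Results.** Action $a$ yields $(\log3)/4$ bits per step under $P$, and the larger amount $1/2$ under $P'$. Playing $a'$ only in rounds $1,4,9,\dots$ is therefore admissible and guarantees $(\log3)/4$. No policy does better against constant $P$, since a round has entropy at most $\log3$ and expected length at least $4$.

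Suppose a finite-memory policy is optimal. Against constant $P$, no reachable recurrent class uses $a'$, because the mean round length there would exceed $4$. Let the environment use $P$ until such a class has been entered with positive probability, and $P'$ afterwards. The process then remains in the class and visits $3$ only finitely often. So the policy is not admissible, a contradiction.

## VIII. Conclusion

For turn-based stochastic games with fixed-support uncertainty, the best worst-case entropy rate under an almost-sure LTL task is attained with $\min\{k,e+1\}$ memory states on the product, and this bound is tight. For known rational probabilities, we gave an exact synthesis procedure and, for parity acceptance, a polynomial-time reduction of near-optimal synthesis to concurrent games. Efficient synthesis with uncertain probabilities remains open.

## Appendix

**Proof of Lemma 2.** For $\beta<1$, the contraction $u\mapsto T_R(\beta u)$ has a fixed point $u_\beta$ with entries in $[0,(\log n)/(1-\beta)]$. Take $\beta_j\uparrow1$ and $h_j=\beta_ju_{\beta_j}$. Then

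$$0\le T_Rh_j-h_j=(1-\beta_j)u_{\beta_j}\le\log n.\tag{5}$$

Pass to a subsequence along which this vector converges and each difference $h_j(s)-h_j(s')$ converges in $[-\infty,\infty]$. States with finite limiting differences form classes. The infinite limits order these classes, and we take them as levels.

Let $b(s)$ be the limit of $h_j(s)-h_j(s^\circ)$, where $s^\circ$ is a fixed representative of the level of $s$. Let $D$ be the lowest level. The limit of the vector in (5) is a constant $g_R$ on $D$, and is at least $g_R$ elsewhere.

Uniformly over $P_a\in U(s,a)$, the quantity $P_a\cdot h_j-h_j(s)$ tends to

- $P_a\cdot b-b(s)$ if $a$ is internal;
- $-\infty$ if $a$ is falling;
- $+\infty$ if $s\in D$ and $a$ is not internal.

By (5), all controller actions in $D$ are internal. At environment states of $D$, the minimum is eventually attained by an internal action. So $D$ is a controller trap, and passing to the limit gives $T_Db=g_R+b$.

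We claim that $h=b+\Lambda\rho$ works for large $\Lambda$. By (1), every rising action then satisfies $Q_h(s,a)\ge g_R+h(s)$. At an environment state, (5) excludes falling actions, and internal actions satisfy the same inequality by passage to the limit.

It remains to treat a controller state without rising actions. Let $\mu_j$ attain $T_Rh_j(s)$, and pass to a subsequence with $\mu_j\to\mu$. By (5), $\mu$ uses only internal actions. Fix $P\in U(s)$. For large $j$, falling actions make a nonpositive contribution to $\mu_jP\cdot h_j-h_j(s)$. Dropping that contribution and taking limits gives

$$H(\mu P)+\mu P\cdot b-b(s)\ge g_R.$$

Since $P$ is arbitrary and $\mu$ uses only internal actions, $Q_h(s,\mu)\ge g_R+h(s)$. ∎

The proof of Theorem 3 needs three claims. We treat grid actions as pure actions of $\mathcal G$. As a finite turn-based game, $\mathcal G$ has pure stationary strategies that are optimal from every state, both for discounted payoff [26] and for mean payoff [28]. Let $\gamma$ be its mean-payoff value.

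Consider an end component or recurrent class of $\mathcal G$ that contains a reset. The largest register value at which it resets equals the largest priority of its states. This is because the register holds the largest priority entered since the last reset.

**Claim 1.** *Fix pure stationary strategies in $\mathcal G$.*

*(a) The normalized $\beta$-discounted payoff is within $\delta$ of the mean payoff.*

*(b) A recurrent class with a reset has mean payoff at least $2n$ if its largest priority is even, and at most $-2n$ if it is odd.*

*Proof.* Positive transition probabilities are at least $\eta/q$. So the stationary probabilities within a recurrent class are at least $1/\Theta$. Also, the expected time to hit a set of representatives of the recurrent classes is at most $\Theta$.

(a) Let $M$, $r$ and $\bar r$ be the transition matrix, the reward vector and the mean-payoff vector. Let $u$ be the expected sum of $r-\bar r$ before hitting a representative. Then $r-\bar r=u-Mu$ and $\|u\|_\infty\le2N^d\Theta$. The difference of the two payoffs is $(1-\beta)\sum_t\beta^tM^t(u-Mu)$. Its norm is at most $2(1-\beta)\|u\|_\infty\le\delta$.

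(b) Resets at the largest priority $j$ contribute at least $N^j/\Theta\ge4nN^{j-1}$ in absolute value, with sign $(-1)^j$. All other rewards together contribute at most $2nN^{j-1}$ in absolute value. ∎

**Claim 2.** *We have $\gamma\ge V(s)-\delta$ at all states $(s,j)$ and $[s,j]$.*

*Proof.* It suffices to treat play states, since the value of a register state is the smaller of the values of its successors.

An optimal pure stationary environment strategy $\tau$ in $\mathcal G$ defines an MDP on the play states, in which no action increases the expectation of $\gamma$. Its register is a function of the sequence of states of $\mathcal M$. So $\sigma^\star$ is admissible in this MDP and has rate at least $V(s)$ from $(s,j)$. By Theorem 1 with $e=0$, some admissible stationary policy does at least as well.

Let $E$ be a recurrent class of this policy, with entropy rate $g_E$. If $\tau$ resets within $E$, replace the mixed actions by grid actions with the same supports. Since $E$ is accepting, Claim 1(b) gives mean payoff at least $2n\ge g_E$.

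Otherwise, solve the Poisson equation $H(\mu P)+\mu P\cdot u=g_E+u$ on $E$, and round the policy along $u$. The rounded policy stays in $E$, meets no reset, and has mean payoff at least $g_E-\delta$.

Since $\tau$ is optimal, $\gamma\ge g_E-\delta$ on $E$ in both cases. Therefore

$$\gamma(s,j)\ge\sum_E\Pr(\text{reach }E)\,g_E-\delta\ge V(s)-\delta.\qquad∎$$

Let $\Psi$ be the discounted operator of $\mathcal G$. At each state, $\Psi y$ is the maximum or minimum of $(1-\beta)r+\beta\,p\cdot y$ over the available rewards $r$ and distributions $p$.

**Claim 3.** *There is an operator $\tilde\Psi$ with the following properties.*

- *It is obtained from $\Psi$ by allowing the controller all mixed actions and replacing $2H(\mu P)$ by a function of $\mu$ within $\delta$ of it.*
- *Each of its maxima is a linear program of polynomial size.*
- *Its fixed point is the value vector of a $\beta$-discounted concurrent game that can be built in polynomial time.*

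*Proof.* At environment states, use rational approximations of the rewards. It remains to treat a controller state.

*The linear program.* Let $J\ge1$ and $L=2J$. For $x,w,w'\in[0,1]$, put $z_0=w'$ and impose, on variables $z_1,\dots,z_L\in[0,1]$, the linear constraints

$$z_i\ge|z_{i-1}-2^{-i}w|,\qquad z_L\le2^{-L}w,\qquad\sum_{i=1}^L\big(2^{1-i}z_{i-1}-4^{-i}w\big)\le x.\tag{6}$$

We have the identity

$$z_{i-1}^2=(z_{i-1}-2^{-i}w)^2+w(2^{1-i}z_{i-1}-4^{-i}w).$$

So (6) implies $w'^2\le w(x+4^{-L})$. Conversely, if $w'\le w$ and $w'^2\le wx$, then taking equality in the first constraints satisfies (6).

Put $w_0=1$, and impose (6) on each pair $(w,w')=(w_{i-1},w_i)$ for $1\le i\le J$. The choice $w_i=x^{1-2^{-i}}$ is feasible, and every feasible choice satisfies

$$w_J\le(x+4^{-L})^{1-2^{-J}}\le x^{1-2^{-J}}+2^{-L}.$$

By Taylor's formula in the exponent and the bound $\sqrt x\ln^2x\le4$, the number $2^J(x^{1-2^{-J}}-x)$ is within $2\cdot2^{-J}$ of $-x\ln x$. Hence the maximum of $2^J(w_J-x)$ is within $3\cdot2^{-J}$ of $-x\ln x$.

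Use one such system for each coordinate $x$ of $\mu P$. Sum the objectives and multiply by a rational approximation of $2/\ln2$. Taking $J=O(\log(n/\delta))$ gives the required approximation. By rounding,

$$\|\tilde\Psi y-\Psi y\|_\infty\le2(1-\beta)\delta\qquad\text{for all }y.\tag{7}$$

In particular, the fixed point $\tilde y$ of $\tilde\Psi$ has norm at most $N^d+1$.

*The concurrent game.* Suppose the program has $D$ auxiliary variables, all in $[0,1]$. Give the controller the rows $(a,i)$, for $a\in A(s)$ and $0\le i\le D$. A distribution $\omega$ on rows encodes $\mu$ as its first marginal. It encodes auxiliary variable $i\ge1$ as $D$ times the mass of $i$. Every feasible point has such an encoding.

On the simplex, the approximate reward is a linear form $r(\omega)$, and the constraints are linear inequalities $c_l(\omega)\ge0$. Add the form $c_0=0$, and give the environment one column for each $l$. Row $(a,i)$ uses the transitions of action $a$. Its reward against column $l$ is the value of $r+\Lambda c_l$ at that row.

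By linear programming duality, the value of this matrix game at $y$ equals the optimum of the program once $(1-\beta)\Lambda$ is at least the sum of the multipliers of the $c_l$ in an optimal dual solution. For $\|y\|_\infty\le N^d+1$, Cramer's rule bounds a basic dual solution by a computable number with polynomially many bits. Choose $\Lambda$ accordingly.

The discounted operator of the concurrent game then agrees with $\tilde\Psi$ at $\tilde y$. So $\tilde y$ is its unique fixed point, which is its value vector [26]. ∎

**Proof of Theorem 3.** Step 1 of Algorithm 1 reduces in polynomial time to a deterministic parity game [29], and from there to a discounted game [18]. The values of that game are rationals with polynomially many bits, so the solver suffices. All other steps are polynomial by Claim 3.

*Accuracy.* By Claim 1(a), the fixed point of $\Psi$ is within $\delta$ of $\gamma$. By (7), it is within $2\delta$ of $\tilde y$. With Claim 2, this gives $y\ge V(s)-5\delta$ at all states $(s,j)$ and $[s,j]$.

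Let $\Psi^\pi$ be $\Psi$ with the controller fixed to $\pi$. Then

$$\Psi^\pi y\ge\tilde\Psi y-2(1-\beta)\delta\ge y-4(1-\beta)\delta.$$

So $\pi$ guarantees discounted payoff $y-4\delta$. By Claim 1(a), it guarantees mean payoff $y-5\delta\ge-10\delta$ against pure stationary strategies. Once $\pi$ is fixed, the environment faces a finite MDP. Hence the same bound holds for the lower limit of the expected average reward against every strategy [30].

*Admissibility.* Suppose an end component of this MDP has a reset and an odd largest priority $j$. Let the environment take one of its resets at register value $j$. At its other states in the component, let it choose an action of the component with a successor closer to that reset. This produces a recurrent class that contains the reset. By Claim 1(b), its mean payoff is at most $-2n<-10\delta$, a contradiction.

Under the returned policy, resets occur infinitely often almost surely. The path therefore ends in an end component with a reset, and is accepted.

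*Entropy rate.* One step of $\mathcal M$ corresponds to two steps of $\mathcal G$, with reward $2H(\mu P)$ plus any reset reward. The random resets contribute at most $\delta$ per step in expectation. Conditioning as in Proposition 3 shows that the entropy rate is at least $y(s,0)-6\delta$ against every environment. Therefore

$$V(s)\ \ge\ y(s,0)-6\delta\ \ge\ V(s)-11\delta\ =\ V(s)-\varepsilon.$$

This proves both the guarantee for the policy and the accuracy of the estimate. ∎
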